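# Restart-Based Fault-Tolerance: Exact Schedulability Analysis for Sporadic Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** An embedded controller can recover from a software fault by restarting its platform and running every unfinished job again, provided that critical deadlines are still met. Abdi, Mancuso, Tabish and Caccamo gave sufficient conditions for this under four fixed-priority disciplines, assuming that restarts are more than a hyper-period apart.

In this paper, we give a necessary and sufficient condition for constrained-deadline sporadic tasks on one processor. It covers all four disciplines and allows several restarts during the life of one job. It yields a finite, exponential-time test for every fully preemptive task set. For the other disciplines, it does so whenever utilization plus a restart-load term is below one. For fully preemptive harmonic tasks in rate-monotonic order, with restarts at least one deadline apart, we give an exact polynomial-time test. We also prove that the general problem is strongly coNP-hard, even with one instantaneous restart, rate-monotonic priorities and utilization arbitrarily close to 1/2.

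## I. Introduction

Safety-critical controllers often depend on more software than their designers can verify. Abdi et al. [1] proposed to tolerate faults in such software by restarting the whole platform. A restart erases the progress of the running job and of every preempted job, so the design is safe only if the critical jobs have time to run again.

The tests in [1] add the largest possible loss of work to the largest possible interference. These two quantities need not occur together. Interference is greatest when jobs arrive early, whereas a job loses the most work when it arrives late enough to be almost finished at the restart. The tests therefore reject some safe systems.

Our analysis rests on two changes to a schedule. First, a job that is left unfinished can be given more execution while all later events are postponed. Second, releases can be moved earlier, as long as they do not cross certain boundaries. Neither change reduces the response time under analysis. Together they leave a scenario that is determined by a table of job counts and a few discrete choices.

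For constrained-deadline sporadic tasks on one processor, our contributions are the following:

- We characterize the exact worst-case response time under full preemption, no preemption, non-preemptive endings and preemption thresholds, with no hyper-period assumption on restarts. This is our main result (Theorem 2). The resulting test is finite under full preemption, and otherwise under an explicit load condition.
- For fully preemptive tasks with restarts at least one deadline apart, we derive a recurrence that is safe for all periods and exact for harmonic periods in rate-monotonic order (Theorem 1). There are task sets that it accepts and for which the preemptive test of [1] needs a processor almost 50% faster.
- We show that no exact pseudo-polynomial test exists unless P = NP, even at utilization at most $1/2+\eta$ for any fixed $\eta>0$ (Theorem 3).

Our tests are safe for the periodic tasks of [1]. Like the tests of [1], they do not exploit known phases, and we do not claim necessity for a prescribed phasing.

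## II. Background on Restart-Based Recovery

Let task $\tau_i$ have worst-case execution time (WCET) $C_i$, period $T_i$ and deadline $D_i$, and let a restart take $C_r$ time units. Under full preemption, Theorem 1 of [1] accepts a critical task $\tau_i$ if the least solution of

$$x=C_i+\sum_{j<i}\left\lceil \frac{x}{T_j}\right\rceil C_j+\Big(C_r+\sum_{j\le i}C_j\Big) \tag{1}$$

is at most $D_i$. The last term accounts for a *preemption chain*: each job is preempted just before it finishes, and the restart destroys them all. The other three tests of [1] shorten this chain and add blocking. All four are sufficient conditions.

## III. System Model and Assumptions

### A. Sporadic Tasks

Tasks $\tau_1,\dots,\tau_n$ share one processor and are indexed by decreasing priority. They satisfy $0<C_i\le D_i\le T_i$, and releases of $\tau_i$ are at least $T_i$ apart. Time is continuous. The first $n_c$ tasks are critical. We write

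$$U_i=\sum_{j\le i}C_j/T_j,\qquad E_i=\sum_{j\le i}C_j,\qquad B_i=\max_{j>i}C_j\quad(B_n=0).$$

### B. Recovery Model

A restart at $t$ resets the progress of every unfinished job to zero. A job that finishes at $t$ is unaffected. The processor reboots during $[t,t+C_r)$, while releases continue. Restarts are at least $T_r>C_r$ apart, and $T_r=\infty$ means that there is at most one restart.

Each execution or re-execution of a job is an *attempt*. A *scenario* consists of finitely many releases and restarts that obey these separations, and an execution time in $(0,C_i]$ for each attempt of $\tau_i$. Finite scenarios suffice because a deadline miss depends only on earlier events.

### C. Preemption Model

Following the idea of Bril et al. [3], we describe endings and thresholds in one model. Task $\tau_i$ has parameters $Q_i\in[0,C_i]$ and $\lambda_i\in\{1,\dots,i\}$. Its job is *shielded* when its progress exceeds $C_i-Q_i$. The job has *rank* $\lambda_i-\frac12$ when shielded and rank $i$ otherwise. The pending job of smallest rank runs, and jobs of one task run in release order.

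| Discipline | Parameters |
|---|---|
| Fully preemptive | $Q_i=0$ |
| Fully non-preemptive | $Q_i=C_i$, $\lambda_i=1$ |
| Non-preemptive endings | $\lambda_i=1$ |
| Preemption thresholds | $Q_i=C_i$ |

We use two properties of this scheduler.

**(P1)** While a job of $\tau_j$ runs unshielded, no job of any $\tau_h$ with $h<j$ is pending. While it runs shielded, the same holds for $h<\lambda_j$.

**(P2)** Between restarts, the started and unfinished attempts form a stack. Priorities increase strictly towards the top, and only the top attempt runs.

Property (P1) is immediate. For (P2), an attempt starts with rank equal to its task index, and this is smaller than the ranks of the attempts already started. Its rank never increases, and the ranks of waiting jobs do not change.

### D. RBR-Feasibility

Let $R_i$ be the supremum of the response times of $\tau_i$ over all scenarios. Let $\hat R_i$ be the supremum over scenarios without restarts.

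**Definition.** For given priorities and preemption parameters, a task set is *feasible under restart-based recovery* (RBR-feasible) if $R_i\le D_i$ for all $i\le n_c$ and $\hat R_i\le D_i$ for all $i$.

The definition in [1] concerns one restart at an arbitrary instant, which is the case $T_r=\infty$.

## IV. RBR-Feasibility Analysis

We begin with a transformation that is valid under every discipline, and then treat full preemption.

### A. Stretching a Schedule

**Lemma 1.** *Let a job $J$ finish at $f$. Suppose an attempt runs just before $s\le f$ and does not run in $[s,f)$. Let $d>0$ satisfy one of the following:*

- *the attempt finishes at $s$, and we increase its execution time by $d$ without exceeding its WCET;*
- *$d$ more units of service would leave the attempt unfinished and with the same rank.*

*Postpone by $d$ all releases and restarts at or after $s$. The result is a scenario. Until $J$ finishes, its schedule is the old one with $d$ units of that attempt inserted at $s$. The response time of $J$ does not decrease.*

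*Proof.* No separation decreases. Nothing is released in the inserted interval and the rank of the attempt does not increase, so it keeps the processor. At $s+d$, the pending jobs and their ranks are those formerly present at $s$. The extra progress has no further effect until the attempt runs again. ∎

By applying Lemma 1 to each attempt that finishes early, we may assume that **every attempt requires its full WCET**.

### B. Fully Preemptive Task Set

**Lemma 2.** *Under full preemption, if $R_i>D_i$, then there is a scenario of $\tau_1,\dots,\tau_i$ in which nothing happens before time 0 and a job of $\tau_i$ released at 0 is unfinished at $D_i$.*

*Proof.* Take a job of $\tau_i$ that is released at $r$ and misses its deadline, and delete all lower-priority tasks. Call $s$ *quiet* if every job released before $s$, and every reboot begun before $s$, has ended by $s$. Let $b\le r$ be the last quiet instant up to $r$. No instant of $(b,r+D_i]$ is quiet.

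Delete everything before $b$, and move the first remaining release of $\tau_i$ to $b$. The schedule does not change, because the processor was rebooting or running higher-priority jobs until that release. If the moved job finished at some $s\le b+D_i$, then $s$ would be quiet, since the next release of $\tau_i$ is no earlier than $b+T_i$. Finally, shift $b$ to 0. ∎

In the *synchronous schedule*, all tasks are released periodically from time 0 and there is no restart. If $\hat R_j\le D_j$, the first job of $\tau_j$ in this schedule has response time $\hat R_j$, which is the least positive solution of $x=C_j+\sum_{h<j}\lceil x/T_h\rceil C_h$ [4], [5].

**Theorem 1.** *Consider fully preemptive tasks with $\hat R_j\le D_j$ for all $j\le i$, and let $T_r\ge D_i$. Let $X_i$ be the least positive solution of*

$$X=C_r+C_i+\sum_{j<i}\left\lceil\frac{X+\hat R_j}{T_j}\right\rceil C_j. \tag{2}$$

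*(a) If $\hat R_i+X_i\le D_i$, then $R_i\le D_i$.*

*(b) If $T_h$ divides $T_j$ whenever $h<j<i$, the converse holds, even for strictly periodic releases with arbitrary phases.*

*Proof.* (a) Suppose $R_i>D_i$ and take the scenario of Lemma 2. The interval $[0,D_i)$ contains exactly one restart, at some $t<\hat R_i$. Any job of $\tau_j$ unfinished at $t$ was released after $t-\hat R_j$. Hence at most $\lceil (X_i+\hat R_j)/T_j\rceil$ jobs of $\tau_j$ can run in $[t,t+X_i)$. By (2), the job of $\tau_i$ finishes by $t+X_i<D_i$, a contradiction.

(b) For $j<i$, the synchronous schedule of $\tau_1,\dots,\tau_{j-1}$ repeats with period $T_j$. Every job of $\tau_j$ therefore has response time $\hat R_j$. Put $t=\hat R_i$. All jobs of $\tau_1,\dots,\tau_i$ released before $t$ finish by $t$.

Reflect the schedule on $[0,t]$ by $s\mapsto t-s$, and release each job at the image of its finishing time. These releases are periodic. Between its first and last execution, each job occupies all time left free by higher-priority tasks. By induction on $j$, the reflection is therefore the fixed-priority schedule of the new releases.

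Let $I_j(s)$ be the time in $[0,s]$ left free by $\tau_1,\dots,\tau_{j-1}$. The last job of $\tau_j$ is released at $r_j=t-\hat R_j$. By reflection, $I_j(t)-I_j(r_j)=C_j$, and $I_j$ has slope one just after $r_j$. Also,

$$I_j(s)=\max_{0\le v\le s}\big(v-A_j(v)\big),$$

where $A_j(v)$ is the higher-priority work released before $v$.

Now delay all releases of each $\tau_j$ by $j\varepsilon$. The formula shows that the new function $I'_j$ satisfies $I_j\le I'_j\le I_j+(j-1)\varepsilon$. For small $\varepsilon>0$, it follows that

$$I'_j(t)-I'_j(r_j+j\varepsilon)\le C_j-\varepsilon .$$

Thus the last job of every task is unfinished at $t$. Restart at $t$ and continue the periodic releases. If the job of $\tau_i$ finishes at $t+x$, then

$$x\ge C_r+C_i+\sum_{j<i}\left\lceil\frac{x+\hat R_j-j\varepsilon}{T_j}\right\rceil C_j .$$

The fixed-point iteration for (2) has finitely many steps, and the ceiling function is left-continuous. For small $\varepsilon$, the right-hand side above therefore produces the same iterates, so $x\ge X_i$. The response time is at least $\hat R_i+X_i-i\varepsilon$, which proves the converse. ∎

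Equation (2) has the form of a response-time equation with release jitters $\hat R_j\le T_j$. For integer parameters and harmonic periods, such equations can be solved in polynomial time [7, Theorem 1]. Theorem 1 thus gives an exact polynomial-time test for harmonic tasks in rate-monotonic order.

## V. Limited Preemptions and Repeated Restarts

We now allow arbitrary periods, arbitrary $Q_i$ and $\lambda_i$, and any $T_r>C_r$. The single worst case of Theorem 1(b) is replaced by a family of scenarios.

### A. Plans

**Definition.** A *plan* is a finite sequence of *rounds*. A round is a possibly empty list of *segments* with strictly decreasing task indices. A segment with index $j$ specifies:

- a value $w\in\{C_j-Q_j,\ C_j-\varepsilon,\ C_j\}$;
- integers $N_h\ge0$ for $h\le j$;
- integers $M_h\ge0$ for $h<\lambda_j$.

Rounds are separated by restarts. A segment is meant to end with a job of $\tau_j$ at progress $w$. The numbers $N_h$ and $M_h$ count the other jobs that finish in the segment before and after that job becomes shielded. Algorithm 1 turns a plan and a small $\varepsilon>0$ into releases and restarts. All attempts require their WCET.

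**Algorithm 1: Scenario of a plan**

Start with $y=0$ and $a_h=e_h=0$ for all $h$. The operation Release$(h,m)$ repeats the following while fewer than $m$ jobs of $\tau_h$ have been generated: generate a job with release time $e_h$, then add $T_h$ to $e_h$.

Process the segments in order. For a segment with index $j$:

1. For each $h\le j$, add $N_h$ to $a_h$ and call Release$(h,a_h)$. Then call Release$(j,a_j+1)$.
2. Add $\sum_{h\le j}N_hC_h+\min(w,C_j-Q_j)$ to $y$.
3. If $w\le C_j-Q_j$, set $e_h\leftarrow\max(e_h,y)$ for $h<j$.
4. If $w>C_j-Q_j$:
   - (a) set $e_h\leftarrow\max(e_h,y+\varepsilon)$ for $h<j$;
   - (b) for $h<\lambda_j$, add $M_h$ to $a_h$ and call Release$(h,a_h)$;
   - (c) add $\sum_{h<\lambda_j}M_hC_h+w-(C_j-Q_j)$ to $y$;
   - (d) set $e_h\leftarrow\max(e_h,y)$ for $h<\lambda_j$.
5. If $w=C_j$, add 1 to $a_j$.

After each round except the last, place a restart at $y$ and add $C_r$ to $y$.

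The generated releases always obey the periods. A plan $\Pi$ is *valid* if its restarts are at least $T_r$ apart for all small $\varepsilon$. For a valid plan, let $\rho_i(\Pi)$ be the limit, as $\varepsilon\downarrow0$, of the largest response time of $\tau_i$ in its scenario. It is 0 if $\tau_i$ has no job.

For instance, take fully preemptive tasks with $(C_1,T_1)=(1,2)$, $(C_2,T_2)=(1,5)$ and $C_r=0$. Let the first round have segments with indices 2 and 1, both with zero counts and $w=1-\varepsilon$. Let the second have one segment with index 2, $N_1=2$, $N_2=0$ and $w=1$. Then $\tau_2$ is released at 0, $\tau_1$ is released at $1-\varepsilon$ and $3-\varepsilon$, and the restart is at $2-2\varepsilon$. The job of $\tau_2$ finishes at $5-2\varepsilon$, so $\rho_2=5$.

**Lemma 3.** *The limit $\rho_i(\Pi)$ exists. For integer parameters and a plan with $q$ rounds, validity can be checked at $\varepsilon=1/(2qn+3)$. The value $\rho_i(\Pi)$ is obtained by simulating with this $\varepsilon$ and rounding to the nearest integer.*

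*Proof.* Run Algorithm 1 and the scheduler with $\varepsilon$ as a positive infinitesimal. They make finitely many comparisons between affine functions of $\varepsilon$, and these have the same outcomes for all small real $\varepsilon$. The limit therefore exists.

For integer parameters, each release and restart time has the form $a+b\varepsilon$, with integers $a$ and $-qn\le b\le1$. An attempt starts at a release, a completion or the end of a reboot. By (P2), it is interrupted only by complete attempts before it resumes. So the instant at which a running attempt is due to become shielded, or to finish, is its start time plus an integer.

By induction, all compared instants have the stated form. In a difference of two such instants, the $\varepsilon$-term is less than $1/2$ in absolute value whenever $\varepsilon\le1/(2qn+3)$. Both claims follow. ∎

### B. Exact RBR-Feasibility Analysis

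A plan has *horizon* $H$ if it has at most $\lfloor H/T_r\rfloor+2$ rounds and all its counts satisfy $N_h,M_h\le\lceil H/T_h\rceil$. There are finitely many such plans.

**Theorem 2.** *In the model of Section III, the following hold for every task $\tau_i$.*

*(a) $R_i=\sup\{\rho_i(\Pi):\Pi\text{ is a valid plan}\}$.*

*(b) If $\theta_i:=U_i+(C_r+E_i)/T_r<1$, the supremum is attained by a plan of horizon*

$$H_i=\frac{B_i+2E_i+C_r}{1-\theta_i}.$$

*For a single restart, the condition is just $U_i<1$.*

*(c) Under full preemption, with no condition on $\theta_i$, we have $R_i\le D_i$ if and only if $\rho_i(\Pi)\le D_i$ for every valid plan of horizon $D_i$.*

*The same statements hold for $\hat R_i$, with one-round plans and $T_r=\infty$.*

*Proof.* A valid plan generates scenarios, so $\rho_i(\Pi)\le R_i$. Conversely, take any scenario and any job $J$ of $\tau_i$, finishing at $f$. We construct a valid plan whose value is at least the response time of $J$.

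*Step 1: Remove the irrelevant history.* Let $[b,f)$ be the longest interval ending at $f$ in which, at every instant, the system is rebooting or a job of $\tau_1,\dots,\tau_i$ is pending.

A lower-priority job can run in this interval only if it is already shielded at $b$ with rank below $i$. There is at most one such job, because no task of index above $i$ can start on top of it. Delete everything before $b$ and all lower-priority jobs, except this one if it exists. Release it alone, so that it reaches $b$ with the same progress. Also delete the jobs that do not run before $f$ and the restarts at or after $f$. The schedule on $[b,f)$ is unchanged.

Shift the first event to time 0. The processor now executes or reboots throughout $[0,f)$. By (P2), each restart destroys at most $E_i$ work of $\tau_1,\dots,\tau_i$. Hence

$$f\le B_i+\sum_{j\le i}\Big(\frac f{T_j}+1\Big)C_j+\Big(\frac f{T_r}+1\Big)(C_r+E_i). \tag{3}$$

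If $\theta_i<1$, this gives $f\le H_i$. The remaining steps do not change the number of jobs or restarts.

*Step 2: Read off a plan.* The reboots divide $[0,f)$ into rounds, each of which begins with an empty stack. In a round ending at $z$, let $y_j$ be the earliest instant of the round such that only $\tau_1,\dots,\tau_j$ run in $[y_j,z)$. Then $y_n\le\dots\le y_0=z$. Each nonempty interval $[y_j,y_{j-1})$ becomes a segment with index $j$.

A job $K_j$ of $\tau_j$ runs just before $y_{j-1}$. Either $y_j$ is the start of the round, or a task of index above $j$ runs just before $y_j$. By (P2), every attempt that runs in the segment starts in it, and all except $K_j$ finish in it.

If $K_j$ is unfinished at $y_{j-1}$, it does not run again in this round. Stretch it by Lemma 1. Its progress becomes $C_j-Q_j$ if it is unshielded and $Q_j>0$, and $C_j-\varepsilon$ otherwise. This is possible for all small $\varepsilon$. Call the stretched scenario $\sigma$. From now on, all times refer to $\sigma$.

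Let $w$ be the progress of $K_j$ at the end of its segment. If $w>C_j-Q_j$, let $p_j$ be the last instant of the segment at which its progress equals $C_j-Q_j$. Otherwise put $p_j=y_{j-1}$. Call $[y_j,p_j)$ the *front* and $[p_j,y_{j-1})$ the *rear*, and call both *blocks*.

By (P1), the jobs other than $K_j$ that run in the front finish there. Let $N_h$ count those of $\tau_h$. The other jobs that run in the rear belong to tasks $\tau_h$ with $h<\lambda_j$. Let $M_h$ count them. This defines a plan $\Pi$ that does not depend on $\varepsilon$.

*Step 3: The plan releases no job later than $\sigma$ does.* The variable $y$ of Algorithm 1 passes through exactly the block boundaries of $\sigma$. Thus the restarts coincide, and $\Pi$ is valid. Let $\sigma'$ be its scenario. Match the jobs of each task in $\sigma$ and $\sigma'$ in release order. The algorithm generates each job when it processes the block in which that job first starts in $\sigma$, counting $K_j$ with its front.

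We claim that $e_h$ is always a lower bound on the release time in $\sigma$ of the next job of $\tau_h$ to be generated. Adding $T_h$ preserves this. When $e_h$ is raised at a block boundary, that job has not yet started in $\sigma$, and (P1) applies:

- In line 3, $K_j$ runs unshielded just before $p_j$, so the release is at or after $p_j$.
- In line 4(a), $K_j$ is selected unshielded at $p_j$, so the release is strictly after $p_j$. This gap was positive before stretching, and stretching cannot shrink it. It is therefore at least $\varepsilon$ for small $\varepsilon$.
- In line 4(d), $K_j$ runs just before $y_{j-1}$ and $h<\lambda_j$, so the release is at or after $y_{j-1}$.

*Step 4: In each block, every job receives the same service in $\sigma'$ as in $\sigma$.* We use induction over the blocks. Consider a block that starts at $\alpha$, and call the service a job receives there in $\sigma$ its *quota*.

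At each instant $s$ of the block, some released job in $\sigma'$ has unused quota. Indeed, for small $\delta>0$, the jobs that $\sigma$ runs in $[\alpha,s+\delta)$ are released by $s$ in both scenarios, and their quotas total more than $s-\alpha$. It suffices to show that the scheduler always selects a job with unused quota, since the quotas sum to the length of the block.

Consider a front with index $j$. Jobs with unused quota have rank at most $j$. No other job can be selected ahead of them:

- Each job of a task $\tau_h$, $h<j$, generated so far is finished in $\sigma$ by $p_j$, by (P1). So it is finished in $\sigma'$ once its quota is used. Jobs of these tasks that are generated later are released at or after $p_j$.
- The jobs of $\tau_j$ before $K_j$ are also finished once their quotas are used. The job $K_j$ stays unshielded within its quota and yields to all other jobs with unused quota. Later jobs of $\tau_j$ yield to these jobs and to $K_j$.
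- Jobs of lower-priority tasks have rank above $j$. This is clear for unstarted jobs. Started jobs have the same progress as in $\sigma$, where $K_j$ starts on top of them.

Consider a nonempty rear. At $p_j$, the job $K_j$ is the oldest pending job of $\tau_j$. No higher-priority job is pending, by the argument for the front and line 4(a). Thus $K_j$ is selected and becomes shielded.

From then on, jobs with unused quota have rank at most $\lambda_j-\frac12$. By line 4(d), every pending job of a task $\tau_h$ with $h<\lambda_j$ has unused quota, and $K_j$ yields to these jobs. All remaining jobs have rank at least $\lambda_j$. This completes the induction.

*Step 5: $J$ finishes at $f$ in $\sigma'$.* The job $J$ is $K_i$ in the last segment, and it finishes by $f$ by Step 4. Suppose it finishes at $s<f$, within the last nonempty block $[\alpha,f)$.

The other jobs that $\sigma$ runs in $[\alpha,s)$ are released before $s$ and take precedence over $J$. So in $\sigma'$, both they and $J$ receive their full quotas by $s$. These quotas total more than $s-\alpha$, because in $\sigma$ these jobs fill $[\alpha,s)$ and $J$ is unfinished at $s$. This is a contradiction.

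For all small $\varepsilon$, the job $J$ thus has the same finishing time in $\sigma'$ as in $\sigma$, and its release is no later. Hence $\rho_i(\Pi)$ is at least its original response time. This proves (a), and (3) gives (b).

For (c), replace Step 1 by the scenario of Lemma 2. Delete its releases and restarts at or after $D_i$. Steps 2–5 then give a valid plan of horizon $D_i$ with $\rho_i(\Pi)>D_i$. Finally, a scenario without restarts gives a one-round plan, which proves the statements for $\hat R_i$. ∎

With horizon $H$ and $q=\lfloor H/T_r\rfloor+2$, the test examines $(2+H/\min_hT_h)^{O(qn^2)}$ plans. This number does not depend on the unit of time.

## VI. Complexity of RBR-Feasibility

Without restarts, fully preemptive schedulability has an exact pseudo-polynomial test [5]. One restart is enough to rule this out, unless P = NP.

**Theorem 3.** *Fix $\eta>0$. Deciding RBR-feasibility is strongly coNP-hard for fully preemptive rate-monotonic tasks with $D_i=T_i$, $C_r=0$, one restart and utilization at most $1/2+\eta$. This holds both for sporadic tasks and for periodic tasks that must be feasible under every phasing.*

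*Proof.* We reduce from Vertex Cover [8]. Take a graph with vertices $1,\dots,\nu$ and $\mu\ge1$ edges, and a bound $1\le k\le\nu$. We build a task set that can miss a deadline exactly when the graph has a cover of size $k$. The vertex tasks that lose work at the restart will form the cover.

*Periods and checkpoints.* Let $p_1<\dots<p_\nu=p$ be the first $\nu$ odd primes. Put

$$\kappa=40p^4\lceil1/\eta\rceil,\quad G=60\nu\kappa,\quad Z=\kappa G,\quad Y=Z-G,\quad c=\nu+1,$$

$$m_h=\lfloor\kappa/p_h\rfloor,\qquad T_h=\lfloor Z/m_h\rfloor,\qquad V=\sum_h m_h .$$

Then $Z-\kappa<m_hT_h\le Z$ and $0\le T_h-p_hG\le Gp/m_h\le G/(20p^2)$. Hence, for integers $0\le z\le p^2$,

$$0\le (2Z-zp_hG)-(2m_h-z)T_h\le G/10. \tag{4}$$

Give each edge $\{a,b\}$ the checkpoint $2Z-(p_ap_b+\frac12)G$, which is a multiple of 3. Number the edges so that their checkpoints are $x_1<\dots<x_\mu$. Put

$$x_{\mu+1}=2Y+2k+c+2,\qquad D=x_{\mu+1}+c-1,$$

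$$v(x)=\sum_h\lceil x/T_h\rceil,\qquad g(x)=x-v(x).$$

We need two facts.

**(A)** For $e\le\mu+1$, no multiple of $T_h$ lies in $(x_e-G/2,x_e]$. For $e\le\mu$, the next multiple is at most $x_e+G/2$ if $h$ is an endpoint of edge $e$, and exceeds $x_e+G$ otherwise. Also, $v=2V$ on $[x_{\mu+1}-1,D]$.

**(B)** If $x\le x_e-1$, then $g(x)\le g(x_e)-1$.

Fact (A) follows from (4), since $zp_h=p_ap_b$ has a solution exactly when $h\in\{a,b\}$. For (B), let $d=x_e-x$. If $d<G/2$, then $g(x_e)-g(x)=d$ by (A). Otherwise this difference is at least $d-\nu(d/G+1)\ge d/2$.

Consecutive checkpoints are at least $G$ apart, so $F_e:=g(x_{e+1})-g(x_e)\ge G/2$. Put

$$\Phi=\sum_{e\le\mu}F_e,\qquad \Delta=\Phi+c+V,\qquad L=Y+k+1-c-2\Phi-V .$$

Then $\Phi\le p^2G$, $\Delta\le(p^2+1)G\le Z/500$ and $L\ge0.99Z$. Substitution gives

$$D=2L+4c+4\Phi+2V-1, \tag{5}$$

$$g(x_e)=2L+3c+3\Phi+\sum_{e'<e}F_{e'}\qquad(1\le e\le\mu+1). \tag{6}$$

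*The task set.* All tasks are critical. They are listed in rate-monotonic order.

| Task | WCET | Period |
|---|---|---|
| vertex $h$ | $1$ | $T_h$ |
| edge $e$ | $F_e$ | $x_e/3\in(0.6Z,\,2Z/3)$ |
| guard | $c$ | $Y$ |
| target | $L$ | $D$ |

All parameters are integers of polynomial magnitude. The target has utilization below $1/2$ by (5). The other tasks together have utilization at most $\nu/G+\Delta/(0.6Z)\le\eta$.

For a vertex task, both $\hat R$ and $X$ in Theorem 1 are at most $\nu$. For an edge task or the guard, both are at most $\Delta$, because the non-target tasks release at most $\Delta$ work in any half-open interval of length $Z/2$. By Theorem 1(a), only the target can miss a deadline. For the target,

$$\hat R_n\le L+2c+2\Phi+V=Y+k+c+1<Z-0.9G. \tag{7}$$

Suppose a target job $J$ is released at 0, nothing is released earlier, and $J$ is hit by a restart at $t$. Let $W$ be the total work lost, and let $A(x)$ be the non-target work released before $x$. The processor is busy until $J$ finishes at $f$, so

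$$f=L+W+A(f),\qquad x<L+W+A(x)\quad(t\le x<f). \tag{8}$$

*A cover gives a miss.* Let $S$ be a cover with exactly $k$ vertices, and put $\varepsilon=1/(2k+4)$. All releases are periodic. The guard has phase $1-\varepsilon$. List $S$ by increasing priority. If $h$ is its $a$-th member, place the $m_h$-th release of that task at $Y+c+a-(a+1)\varepsilon$. Its releases are then $zT_h-d_h$ for $z\ge1$, where $0.9G\le d_h\le G$. All other phases are 0.

The non-target work released before $Y$ is $c+2\Phi+V-k=Y+1-L$. It finishes by $Y$, by the response-time bounds above. Thus the second guard job preempts $J$ at progress $L-\varepsilon$. The jobs of $S$ continue the preemption chain, each arriving when its predecessor has $\varepsilon$ work left. Restart at $t=Y+c+k+\frac12$. Then $W=L+c+k-\frac12$.

Suppose $f\le D$. Since $f\ge t+L>4Z/3$, each edge task releases at least three jobs before $f$. Let $e$ be the least index with $f\le x_e$, or $\mu+1$ if there is none. Equations (6) and (8) give

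$$g(f)=g(x_e)-\tfrac12+u+c\chi,\qquad u=\sum_{h\in S}\left(\left\lceil\frac{f+d_h}{T_h}\right\rceil-\left\lceil\frac f{T_h}\right\rceil\right)\ge0 .$$

Here $\chi=1$ if the third guard release, at $2Y+1-\varepsilon$, precedes $f$, and $\chi=0$ otherwise. Each possible position of $f$ contradicts this equation:

- If $f\le x_e-1$, then $g(f)\le g(x_e)-1$ by (B).
- If $f>x_e-1$ and $e\le\mu$, then (A) gives $g(f)\le g(x_e)$. It also gives $u\ge1$, because $S$ covers edge $e$.
- If $f>x_e-1$ and $e=\mu+1$, then $g(f)\le g(x_e)+c-1$ and $\chi=1$.

Hence $J$ misses its deadline.

*A miss gives a cover.* Take the scenario of Lemma 2, whose releases may be sporadic. We have $A(D)\le3c+4\Phi+2V$. By (5) and (8), $t\ge W>L\ge0.99Z$. By (7), $t<Z-0.9G$. Every non-target job that loses work was therefore released in $(0.9Z,Z)$.

Define the *load* of a task at $x$ as the work it loses plus the work it releases before $x$. The target has load below $2L$ at every $x\le D$. At $D$, vertex $h$ has load at most $2m_h+1$. Edge task $e$ has load at most $4F_e$: if it loses work, then $[0,D)$ has room for at most one release before the lost job and one after it.

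By (5) and (8), the guard has load above $4c-1-\nu=3c$ at $D$. It therefore releases three jobs before $D$ and loses work. The lost job is not the first, since $0.9Z+2Y>D$, and not the third, since $2Y>Z$. It is the second, and it starts at some $s\in[Y,t)$.

Let $S$ be the set of vertices whose tasks lose work. Let $\Phi'$ be the sum of $F_e$ over the edge tasks that lose work. By (P1), all these lost jobs were released after $s$. Before $t$, vertex $h$ releases at most $m_h$ jobs and each edge task at most two. Counting the work executed before $s$ gives

$$Y\le s<L+c+2\Phi+V-|S|-\Phi'=Y+k+1-|S|-\Phi'.$$

Thus $|S|\le k$. Since every $F_e$ exceeds $k$, no edge task loses work.

Suppose $S$ does not cover edge $e$, and consider the loads at $x_e$. The guard has load at most $3c$, since $x_e<2Y$. The edge tasks have total load at most $3\Phi+\sum_{e'<e}F_{e'}$. A vertex $h\notin S$ has load at most $\lceil x_e/T_h\rceil$.

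For $h\in S$, the lost job is among the first $m_h$ jobs and is released after $Y\ge m_hT_h-G$. The $a$-th job after it is released after $(m_h+a)T_h-G$. Including the lost work, the load is at most $\lceil(x_e+G)/T_h\rceil$, which equals $\lceil x_e/T_h\rceil$ by (A).

By (6), the total load at $x_e$ is less than $g(x_e)+v(x_e)=x_e$. This contradicts (8), so $S$ is a cover. ∎

The construction has $\nu+\mu+2$ tasks. Under the Exponential Time Hypothesis, Vertex Cover has no $2^{o(\nu+\mu)}$-time algorithm [9]. Under that hypothesis, no exact test runs in time $2^{o(n)}(\max_iT_i)^{O(1)}$.

For fully preemptive sporadic tasks with integer parameters written in unary, Theorem 2(c) and Lemma 3 give polynomial certificates of infeasibility. That problem is therefore coNP-complete.

## VII. Evaluation

We compare the tests analytically and report no experiments. In both examples, all tasks are critical, $D_i=T_i$, $C_r=0$ and there is one restart.

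**A feasible set rejected by all four earlier tests.** Take $(C_1,T_1)=(1,2)$ and $(C_2,T_2)=(1,5)$. Under full preemption, $\hat R_1+X_1=1+1$ and $\hat R_2+X_2=2+3$, so the set is RBR-feasible by Theorem 1. In the tests of [1], any blocking raises the bound for $\tau_1$ above 2. Without blocking, their bound for $\tau_2$ is at least 6. They reject the set for every choice of endings and thresholds.

**A speed gap approaching 3/2.** Take fully preemptive tasks with $C_j=1$ and $T_j=n+j$. Then $\hat R_j=X_j=j$ and $2j\le n+j$, so Theorem 1 accepts the set. At processor speed $s$, equation (1) accepts $\tau_n$ only if

$$n+1+\sum_{j<n}\left\lceil\frac{x}{n+j}\right\rceil\le sx\qquad\text{for some }0<x\le2n .$$

For $x\le n$, this requires $s\ge2$. For $n+a<x\le n+a+1$ with integer $0\le a<n$, it requires

$$s\ge\frac{2n+a}{n+a+1}\ge\frac32-\frac1{2n}.$$

## VIII. Related Work

The closest work is that of Abdi et al. [1]. The recovery model, RBR-feasibility and preemption chains are taken from it. Pandya and Malek [2] studied the same recovery action for periodic rate-monotonic tasks with no reboot delay. They proved that one fault is tolerated whenever utilization is at most $1/2$. Theorem 3 shows that exact analysis becomes strongly hard immediately above their bound. Without faults, Ekberg [14] proved NP-hardness immediately above the Liu–Layland bound, but there a pseudo-polynomial test remains available.

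Many and Doose [6] bound response times under fault bursts by adding a recovery phase to the fault-free response time. Theorem 1(a) uses this decomposition. It adds the age terms in (2), and Theorem 1(b) adds the matching worst case. Haque, Aydin and Zhu [10] study a given set of jobs under a fault burst, with re-execution of all preempted jobs, and show that general feasibility under a burst is NP-hard. Our problem instead fixes the scheduler and ranges over release patterns. Pathan and Jonsson [11] give an exact fixed-priority test when each fault affects a single job. In the abort-and-restart model [15], every preemption destroys work, whereas here only a restart does.

Without restarts, Bril et al. [3] give an exact analysis that combines deferred preemption with the thresholds of Wang and Saksena [16]. Describing a worst case by the number of interfering jobs in each execution region resembles the analysis of self-suspending tasks by Nelissen et al. [12]. Chen [13] proved strong coNP-hardness for segmented self-suspension. We know of no earlier exact test for sporadic tasks under platform-wide restarts that covers the four disciplines considered here.

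## IX. Conclusion

For constrained-deadline sporadic tasks, we replaced the four sufficient conditions of [1] with one exact characterization that also allows repeated restarts. Exact analysis is strongly coNP-hard. It is polynomial for fully preemptive harmonic tasks in rate-monotonic order when restarts are at least one deadline apart. Under limited preemption with $\theta_i\ge1$, the characterization still holds, but we have not bounded the number of plans that must be examined.
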